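# Dimension-free minimax rates for principal curves and manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares fitting of a curve or manifold to a sample from an arbitrary distribution on the unit ball of a Hilbert space. The known dimension-free bounds on the excess risk are of order $n^{-1/3}$ for curves of bounded length, and $n^{-2/(d+4)}$ for $d$-dimensional manifolds of bounded volume and reach. We bound the risk in terms of the number of simplices needed to approximate a single member of the class. It follows that the minimax rates are $n^{-1/2}$ and $n^{-\min\{1/2,2/d\}}$, up to logarithmic factors. We also determine how they depend on length, volume, reach and noise level. The proof combines a multiscale factorisation with a perceptron argument for distance functions. As an application we determine, up to logarithmic factors, the sample complexity of testing the manifold hypothesis. Its dependence on the accuracy is $\epsilon^{-\max\{1,d/4\}}$, compared with the bound $\epsilon^{-2-d/2}$ of Fefferman, Mitter and Narayanan.

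## 1 Introduction

Many methods of unsupervised learning summarise high-dimensional data by a nearby low-dimensional set. Examples include vector quantisation (Bartlett et al., 1998), principal curves (Kégl et al., 2000; Biau and Fischer, 2012) and principal manifolds (Smola et al., 2001). One would like guarantees that do not depend on the ambient dimension, which is often very large. They should also hold for every distribution, since whether the data lie near a manifold is usually part of the question.

For curves of bounded length in Euclidean space, Kégl et al. (2000) proved an excess risk of order $n^{-1/3}$. Narayanan and Mitter (2010) showed that manifolds of bounded volume and reach can be fitted with a sample size independent of the ambient dimension. Fefferman et al. (2016) obtained a sample size of order $\epsilon^{-2-d/2}$ for accuracy $\epsilon$, and built their test of the manifold hypothesis on it. The lower bound of Narayanan and Mitter concerns a fixed accuracy. To our knowledge, the correct dependence on $\epsilon$ has remained open, both for fitting and for testing.

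Sharp results are available under stronger assumptions. If the data lie on the manifold and have a density bounded below, the manifold can be estimated in Hausdorff distance at rate $n^{-2/d}$, up to logarithms (Genovese et al., 2012; Aamari and Levrard, 2019). These results do not apply to general distributions. For data on a manifold, Canas et al. (2012) obtained a reconstruction error of order $n^{-2/(d+4)}$ using unions of affine subspaces.

We resolve the distribution-free problem up to logarithmic factors. Our contributions are as follows.

- We prove a dimension-free covering inequality for distance functions (Proposition 1).
- We deduce a uniform bound on the root mean squared distance (Theorem 1), which gives faster rates when the data are close to a member of the class.
- We prove matching minimax lower bounds for curves and manifolds at every noise level (Theorem 2).
- We determine the sample complexity of testing the manifold hypothesis (Theorem 3).

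### 1.1 Problem setting

Let $H$ be a separable, infinite-dimensional real Hilbert space with norm $|\cdot|$ and closed unit ball $\mathbb B$. Our upper bounds therefore apply in every Euclidean space. We observe independent points $X_1,\dots,X_n$ from an unknown distribution $P$ on $\mathbb B$. Given a non-empty class $\mathcal M$ of non-empty compact subsets of $\mathbb B$, define
$$R(M)=\mathbb E\operatorname{dist}(X_1,M)^2,\qquad \hat R(M)=\frac1n\sum_{i=1}^n\operatorname{dist}(X_i,M)^2,\qquad R^*=\inf_{M\in\mathcal M}R(M).$$
The learner must output $\hat M\in\mathcal M$ with small excess risk $R(\hat M)-R^*$. The class $\mathcal M$ is separable in the Hausdorff metric, so suprema over it may be taken over a countable subclass.

Two classes are of particular interest.

- $\mathcal C(L)$, for $L\ge1$, consists of the curves in $\mathbb B$ of length at most $L$. For this class we set $d=1$.
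- $\mathcal G(d,V,\tau)$, for $\tau\le1$, consists of the compact $d$-dimensional $C^2$ submanifolds without boundary that lie in $\mathbb B$ and have volume at most $V$ and reach at least $\tau$. They need not be connected.

We use Federer's (1959) criterion as the definition of reach at least $\tau$:
$$\operatorname{dist}(y'-y,\,T_yM)\le\frac{|y'-y|^2}{2\tau}\qquad\text{for all }y,y'\in M.\tag{1}$$
We write $K=V/\tau^d$ and assume $K\ge1$. Positive constants $c,C$ are numerical, while $c_d,C_d$ depend only on $d$. Their values may change between lines.

## 2 Simplicial covering numbers

The classes above are not totally bounded in the Hausdorff metric, because a curve can point in infinitely many directions. We therefore measure the complexity of one member at a time. By a *simplex* we mean the convex hull of $d+1$ points, not necessarily distinct.

**Definition 1 (Simplicial covering number).** Let $S(\mathcal M,\epsilon)$ be the least integer $k$ such that every $M\in\mathcal M$ is within Hausdorff distance $\epsilon$ of a union of $k$ simplices. The simplices may depend on $M$. We assume these numbers are finite, and write
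$$S_l=S(\mathcal M,2^{-l}),\qquad A_J=\sum_{l=0}^J2^{-l}\sqrt{S_l}.$$

### 2.1 A multiscale factorisation

A fine approximation of $M$ has many vertices, but each is a small correction to a coarser approximation. Geometric multi-resolution analysis (Allard et al., 2012) rests on a similar observation. We use it to write $M$ as the image of a simple set under an operator of small Hilbert–Schmidt norm. The proofs for this section are in Appendix B.

**Lemma 1.** *Fix $J\ge0$, and put $\epsilon=2^{-J}$ and $\Theta=16(d+1)A_J^2/\epsilon^2$. There are an integer $m$ and a collection of at most $\big(S_J(5/\epsilon)^{d+1}\big)^{\Theta}$ patterns with the following properties.*

1. *A pattern is a list of vectors $a_{s,t}\in\mathbb R^m$ with $|a_{s,t}|\le1$, indexed by $1\le s\le S_J$ and $0\le t\le d$.*
2. *For each $M\in\mathcal M$ there are a pattern and a linear map $W:\mathbb R^m\to H$ with $\|W\|_{\rm HS}^2\le\Theta\epsilon^2$ such that $M$ is within Hausdorff distance $\epsilon$ of $\bigcup_s\operatorname{conv}\{Wa_{s,0},\dots,Wa_{s,d}\}$.*

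### 2.2 Examples

**Example 1 (Principal curves).** For $\epsilon\le1$, a curve in $\mathcal C(L)$ contains an $\epsilon$-net of at most $L/\epsilon$ points. Hence $S(\mathcal C(L),\epsilon)\le L/\epsilon$, and $A_J\le4\sqrt L$ for every $J$.

**Example 2 (Manifolds).** For $\eta\le\tau/2$, each $M\in\mathcal G(d,V,\tau)$ contains an $\eta$-net of at most $C_dV\eta^{-d}$ points. Placing a simplex in the tangent space at each net point gives
$$S(\mathcal G(d,V,\tau),\epsilon)\le C_dK\big(1+(\tau/\epsilon)^{d/2}\big).$$
Consequently
$$A_J\le C_d\sqrt K\Big(1+\tau^{d/4}\sum_{l=0}^J2^{l(d/4-1)}\Big).\tag{2}$$
The two geometric estimates are standard (Niyogi et al., 2008; Fefferman et al., 2016).

## 3 Main results

Our central result resembles Dudley's entropy bound, with simplicial covering numbers in place of the entropy of the class. Define
$$\Gamma_n=\inf_{J\ge0}\Big\{2^{-J}+(d+1)\sqrt{\frac{\log(2n)}n}\,\sum_{j=0}^JA_j\Big\}.$$

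**Theorem 1.** *There is a numerical constant $C$ such that the following holds for every $\mathcal M$, $P$, $n$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{M\in\mathcal M}\Big|\sqrt{R(M)}-\sqrt{\hat R(M)}\Big|\le\Delta:=C\Big(\Gamma_n+\sqrt{\frac{\log(2/\delta)}n}\Big).$$
*On the same event, every $\hat M\in\mathcal M$ with $\hat R(\hat M)\le\inf_{\mathcal M}\hat R+1/n$ satisfies*
$$R(\hat M)-R^*\le6\Delta\sqrt{R^*}+9\Delta^2.$$

For our two classes, put
$$r_n=\sqrt{\frac Ln}\quad\text{for }\mathcal C(L),\qquad r_n=\sqrt{\frac Kn}+\tau\Big(\frac Kn\Big)^{2/d}\quad\text{for }\mathcal G(d,V,\tau).$$
Let $\kappa=3/2$ if $d\ne4$, and $\kappa=5/2$ if $d=4$.

**Corollary 1.** *For both classes, $\Gamma_n\le C_d\,r_n\log^\kappa(2n)$. For manifolds with $d>4$, more precisely,*
$$\Gamma_n\le C_d\Big(\sqrt{\frac Kn}\log^{3/2}(2n)+\tau\Big(\frac{K\log(2n)}n\Big)^{2/d}\Big).$$

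Both results are proved in Appendix A.

### 3.1 Comparison with earlier bounds

Fefferman et al. (2016) approximate a manifold at a single scale $\epsilon$ by $k$ flat pieces, and bound the deviation for such unions by roughly $\sqrt{k/n}$. The same argument for curves, with points as pieces, gives $(L/n)^{1/3}$. A better bound for unions of $k$ pieces cannot improve these exponents, since $\sqrt{k/n}$ is already necessary for $k$-means (Bartlett et al., 1998). In Theorem 1 the pieces at scale $\epsilon$ contribute only about $\epsilon\sqrt{k/n}$.

The table omits logarithms and factors depending only on $d$.

| Quantity | Single-scale bound | Optimal order |
|---|---|---|
| Excess risk for curves | $(L/n)^{1/3}$ | $(L/n)^{1/2}$ |
| Samples for excess risk $\epsilon$, manifolds | $K\epsilon^{-2}\big(1+(\tau/\epsilon)^{d/2}\big)$ | $K\big(\epsilon^{-2}+(\tau/\epsilon)^{d/2}\big)$ |
| Samples for testing at level $\epsilon$ | $K\epsilon^{-2}\big(1+(\tau/\epsilon)^{d/2}\big)$ | $K\big(\epsilon^{-1}+(\tau^2/\epsilon)^{d/4}\big)$ |

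In a fixed Euclidean space one can also chain over Hausdorff covers of the class, but the resulting bounds grow with the ambient dimension.

### 3.2 A covering inequality for distance functions

Srebro et al. (2010) showed that sup-norm covers yield fast rates for smooth losses when the empirical risk is small. Reeve and Kabán (2020) extended this to losses of many outputs, at a logarithmic cost in the number of outputs. We use the same principle, taking as outputs the distances from $x$ to the points of a fine discretisation of $M$. The main task is to cover these distances.

**Proposition 1.** *For all $x_1,\dots,x_n\in\mathbb B$ and $J\ge0$, the set $\{(\operatorname{dist}(x_i,M))_{i\le n}:M\in\mathcal M\}$ has a sup-norm cover $F\subset\mathbb R^n$ of radius $5\cdot2^{-J}$ with*
$$\log|F|\le C(d+1)^2\,4^JA_J^2\log(2n).$$

Perceptron arguments give such covers for linear classes (Zhang, 2002). One could linearise the squared distance, but recovering the distance to accuracy $\epsilon$ would then require accuracy $\epsilon^2$. We instead let the perceptron update along its own current residuals.

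*Proof.* Let $\epsilon$ and $\Theta$ be as in Lemma 1, and note that $(d+1)S_J\le\Theta$ and $\epsilon^{-2}\le\Theta$. If $\Theta>n$, rounding each distance down to a multiple of $\epsilon$ gives
$$\log|F|\le n\log(1+2\sqrt\Theta)\le\Theta\log(1+2\sqrt n),$$
which suffices. So assume $\Theta\le n$. We give each $M$ a three-part description that determines all $n$ distances to within $5\epsilon$.

*The pattern.* Record the pattern of $M$, and let $W$ be its operator. Fix an $(\epsilon/2)$-net $\Lambda$, in the $\ell_1$ norm, of the probability vectors in $\mathbb R^{d+1}$, with $|\Lambda|\le(5/\epsilon)^{d+1}$. Let
$$\mathcal A=\Big\{\sum_t\theta_ta_{s,t}:\ s\le S_J,\ \theta\in\Lambda\Big\}.$$
The vertices $Wa_{s,t}$ have norm at most $2$, so
$$\Big|\operatorname{dist}(x_i,M)-\min_{a\in\mathcal A}|x_i-Wa|\Big|\le2\epsilon.\tag{3}$$

*The updates.* Start from $\hat W=0$. Suppose that for some $i\le n$, $a\in\mathcal A$ and sign $\xi$, the vector $z=x_i-\hat Wa$ satisfies
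$$\xi\langle z,(W-\hat W)a\rangle>\epsilon|z|.$$
Then record $(i,a,\xi)$ and replace $\hat W$ by $\hat W+\xi\epsilon\,(z/|z|)\otimes a$. Repeat for as long as possible.

Each update reduces $\|W-\hat W\|_{\rm HS}^2$ by at least $2\epsilon^2-\epsilon^2|a|^2\ge\epsilon^2$. There are therefore at most $\Theta$ updates. The pattern and the recorded triples determine the final $\hat W$.

Put $E=W-\hat W$. For every $i$ and $a\in\mathcal A$, the vector $z=x_i-\hat Wa$ now satisfies $|\langle z,Ea\rangle|\le\epsilon|z|$. Since $x_i-Wa=z-Ea$, the numbers $|x_i-Wa|^2$ and $|z|^2+|Ea|^2$ differ by at most $2\epsilon|z|$. Hence
$$\Big||x_i-Wa|-\sqrt{|x_i-\hat Wa|^2+|Ea|^2}\Big|\le2\epsilon.\tag{4}$$

*The local Gram matrices.* The remaining unknown $|Ea|$ does not depend on $i$. For each $s,t,t'$, record $\langle Ea_{s,t},Ea_{s,t'}\rangle$, rounded towards zero to a multiple of $\epsilon^2$. There are at most $(d+1)\Theta$ entries. Each takes at most $2\Theta+1$ values, because $\|E\|_{\rm HS}^2\le\Theta\epsilon^2$. They determine $|Ea|^2$ to within $\epsilon^2$ for every $a\in\mathcal A$, and hence $|Ea|$ to within $\epsilon$.

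By (3) and (4), the description determines each distance to within $5\epsilon$. The logarithm of the number of descriptions is at most
$$\Theta\log\big(S_J(5/\epsilon)^{d+1}\big)+\Theta\log(2nS_J|\Lambda|+1)+(d+1)\Theta\log(2\Theta+1),$$
which is at most $C(d+1)\Theta\log(2n)$. ∎

## 4 Minimax optimality

We next show that Theorem 1 is sharp for both classes, whatever the distance from the data to the class.

**Definition 2 (Minimax excess risk).** For $\sigma\in[0,1]$, let
$$\mathfrak M_n(\mathcal M,\sigma)=\inf_{\hat M}\ \sup_{P:\,R^*\le\sigma^2}\mathbb E\big[R(\hat M)-R^*\big],$$
where the infimum is over all randomised learners with output in $\mathcal M$.

**Theorem 2.** *Let $\mathcal M=\mathcal C(L)$ with $n\ge L$, or let $\mathcal M=\mathcal G(d,V,\tau)$ with $\tau\le1/100$ and $n\ge K\ge C_d$. For every $\sigma\in[0,1]$,*
$$c_d(\sigma r_n+r_n^2)\le\mathfrak M_n(\mathcal M,\sigma)\le C_d\big(\sigma r_n\log^\kappa(2n)+r_n^2\log^{2\kappa}(2n)\big).$$

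The upper bound follows by integrating the tail bound in Theorem 1 and applying Corollary 1. The lower bound is proved in Appendix C.

The two terms of $r_n$ have different origins. The term $\sqrt{K/n}$ is the cost of deciding where to spend a limited volume. The term $\tau(K/n)^{2/d}$ is the cost of small bumps in directions that the sample has not revealed. For fixed $V$ and $\tau$, the second term eventually dominates precisely when $d>4$.

## 5 An application to testing the manifold hypothesis

Fix a slack parameter $\lambda\ge2$. Up to a rescaling of the parameters, the testing problem of Fefferman et al. (2016) is to distinguish
$$\mathsf H_0:\ \inf_{M\in\mathcal G(d,V,\tau)}R(M)\le\epsilon\qquad\text{from}\qquad\mathsf H_1:\ \inf_{M\in\mathcal G(d,\lambda V,\tau/\lambda)}R(M)\ge\lambda\epsilon.$$
Let $n^*$ be the least sample size for which some test errs with probability at most $1/3$ under every distribution satisfying either hypothesis.

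**Theorem 3.** *Suppose that $\tau\le1/100$, $K\ge C_d$ and $\epsilon\le\epsilon_0(d,\lambda)$, and put*
$$Q=\frac{V}{\tau^d\epsilon}+\frac{V}{(\tau^2\epsilon)^{d/4}}.$$
*Then, for a constant $c_{d,\lambda}>0$,*
$$c_{d,\lambda}\,\frac Q{\log Q}\le n^*\le C_d\,Q\log^{2\kappa}Q.$$

We note three features of this result.

- For $d\le4$ the sample size is nearly linear in $1/\epsilon$. For $d=4$ the earlier bound was of order $\epsilon^{-4}$.
- The upper bound needs no slack in volume or reach, while the lower bound permits any constant slack.
- The upper bound is attained by fitting a manifold and thresholding its empirical risk. A test that avoids fitting can save only logarithmic factors.

The lower bound uses moment matching, as developed for support-size estimation by Valiant and Valiant (2011) and Wu and Yang (2019). Related embeddings of support-size instances into separated points appear in Goldreich and Ron (2023) and in the preprint *Optimal Rates for Learning $k$-Means*. The proof is in Appendix D.

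## 6 Conclusions

We have determined, up to logarithmic factors, the dimension-free minimax rates for principal curves and manifolds and the sample complexity of testing the manifold hypothesis. The main tool was a covering inequality that weights each scale of a set by the size of its corrections. The exact logarithmic factors remain open. Our results concern sample size only, and we make no claim about efficient minimisation of the empirical risk.

## Appendix A: Proofs of the main results

*Proof of Theorem 1.* Let $\hat R'$ be the empirical risk on an independent sample $X'_1,\dots,X'_n$. Distances are at most $2$, so for fixed $M$ with $R(M)>0$,
$$\mathbb E\Big(\sqrt{\hat R'(M)}-\sqrt{R(M)}\Big)^2\le\frac{\operatorname{Var}\hat R'(M)}{R(M)}\le\frac4n.$$
The left side vanishes if $R(M)=0$. Markov's inequality and the usual symmetrisation give, for every $t>0$,
$$\mathbb P\Big(\sup_{\mathcal M}\big|\sqrt R-\sqrt{\hat R}\big|>t+\sqrt{8/n}\Big)\le2\,\mathbb P\Big(\sup_{\mathcal M}\big|\sqrt{\hat R}-\sqrt{\hat R'}\big|>t\Big).\tag{5}$$

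Condition on the $2n$ points, and swap each pair according to an independent random sign $\xi_i$. For a function $f$ on these points, write
$$\|f\|^2=\frac1n\sum_i\big(f(X_i)^2+f(X_i')^2\big),\qquad Z(f)=\frac1n\sum_i\xi_i\big(f(X_i)^2-f(X'_i)^2\big).$$
For $f=\operatorname{dist}(\cdot,M)$, the two root empirical risks after swapping differ by at most $|Z(f)|/\|f\|$, with $0/0=0$.

Apply Proposition 1 to the $2n$ points at each level $j\ge0$. Subtract $5\cdot2^{-j}$ from each element of the cover, take positive parts, and call the resulting set $F_j$. Put $F_{-1}=\{0\}$. Every distance function $f$ then has approximations $f_j\in F_j$ with
$$0\le f_j\le f\le f_j+10\cdot2^{-j}.$$
In particular, $\|f_j-f_{j-1}\|_\infty\le20\cdot2^{-j}$ and $\|f_j+f_{j-1}\|\le2\|f\|$.

Hoeffding's inequality gives
$$\mathbb P\Big(|Z(g)-Z(h)|>2\|g-h\|_\infty\|g+h\|\sqrt{t/n}\Big)\le2e^{-t}.$$
Apply this to all $(g,h)\in F_j\times F_{j-1}$ with $t_j=\log(2^{j+3}|F_j||F_{j-1}|/\delta)$. The total failure probability is at most $\delta/2$. Also $|Z(f)-Z(f_J)|\le30\cdot2^{-J}\|f\|$, by Cauchy–Schwarz. Outside the failure event, for all $M$ and $J$,
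$$\frac{|Z(f)|}{\|f\|}\le30\cdot2^{-J}+80\sum_{j=0}^J2^{-j}\sqrt{t_j/n}.$$
By Proposition 1, $t_j\le C(d+1)^24^jA_j^2\log(2n)+\log(2/\delta)$. Optimising over $J$ and using (5) proves the first claim.

We may assume $\Delta\ge n^{-1/2}$. Then $\sqrt{R(\hat M)}\le\sqrt{R^*}+3\Delta$, which gives the second claim. ∎

*Proof of Corollary 1.* For curves, $A_j\le4\sqrt L$. For manifolds, (2) gives $A_j\le C_d\sqrt K$ when $d<4$, and $A_j\le C_d\sqrt K(j+1)$ when $d=4$. In these cases take $J=\lceil\log_2n\rceil$.

For $d>4$, (2) gives
$$\sum_{j\le J}A_j\le C_d\sqrt K\big(J+1+\tau^{d/4}2^{J(d/4-1)}\big).$$
Take the least $J\ge0$ with $2^{-J}\le\max\{1/n,\ \tau(K\log(2n)/n)^{2/d}\}$. ∎

## Appendix B: Simplicial covering numbers

*Proof of Lemma 1.* For $0\le l\le J$, choose a union $U_l$ of $S_l$ simplices within Hausdorff distance $2^{-l}$ of $M$. List its $(d+1)S_l$ vertices with repetition. All have norm at most $2$. The total number of listed vertices is $m=(d+1)\sum_lS_l\le\Theta$. Let $\Lambda$ be the net used in Proposition 1.

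A vertex $v$ at level $l\ge1$ is within $3\cdot2^{-l}$ of a point of $U_{l-1}$. Rounding the barycentric coordinates of that point to $\Lambda$ moves it by at most $\epsilon$. Hence
$$v=\sum_{t=0}^d\theta_tv_t+w_v,\qquad\theta\in\Lambda,\quad|w_v|\le4\cdot2^{-l},$$
where $v_0,\dots,v_d$ are the vertices of a simplex at level $l-1$. At level $0$ put $w_v=v$. There are at most $(S_J|\Lambda|)^m$ ways to choose all the simplex indices and coefficients.

Unrolling the recursion writes each vertex at level $J$ as $\sum_v\pi_vw_v$. The coefficients $\pi_v$ depend only on those choices, and they form a probability vector within each level.

Put $\alpha_l=2^{-l}\sqrt{S_l}/A_J$, so that $\sum_l\alpha_l=1$. For $v$ at level $l$, let the $v$-th column of $W$ be $w_v/\sqrt{\alpha_l}$. Represent the given vertex at level $J$ by the vector $a$ with coordinates $\sqrt{\alpha_l}\,\pi_v$. Then this vertex equals $Wa$, and $|a|\le1$. Finally,
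$$\|W\|_{\rm HS}^2\le\sum_l\frac{16(d+1)S_l4^{-l}}{\alpha_l}=16(d+1)A_J^2.\qquad∎$$

*Proof of the bounds in Example 2.* We first show that
$$\operatorname{dist}(y+v,M)\le2|v|^2/\tau\qquad(y\in M,\ v\in T_yM).\tag{6}$$
Fix a unit vector $u\in T_yM$ and put $h(t)=\operatorname{dist}(y+tu,M)$. This function is Lipschitz, and $h(t)=o(t)$ as $t\to0$.

Suppose $h$ is positive and differentiable at $t>0$, and let $y'$ be a point of $M$ nearest to $y+tu$. Then $\nu=(y+tu-y')/h(t)$ is a unit normal at $y'$, and $h'(t)=\langle\nu,u\rangle$. Since $|y-y'|\le2t$, (1) gives
$$|h(t)-th'(t)|=|\langle\nu,y-y'\rangle|\le2t^2/\tau.$$
At points of differentiability where $h(t)=0$, the left side vanishes. Thus $|(h(t)/t)'|\le2/\tau$ almost everywhere, which proves (6).

By (1), a point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. By compactness, this nearest point varies continuously. Let $s\le\tau/4$. For $v\in T_yM$ with $|v|\le s$, let $y(v)$ be the point of $M$ nearest to $y+v$, and let $\psi(v)$ be the projection of $y(v)-y$ onto $T_yM$.

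By (6), $|\psi(v)-v|\le s/2$. Brouwer's theorem, applied to $v\mapsto w+v-\psi(v)$, shows that the range of $\psi$ contains every $w\in T_yM$ with $|w|\le s/2$. Projection does not increase volume, so the part of $M$ within $3s/2$ of $y$ has volume at least $c_ds^d$. A packing argument now gives an $\eta$-net of size at most $C_dV\eta^{-d}$ for $\eta\le\tau/2$.

Take $\eta=\min\{\tau/2,\sqrt{\epsilon\tau/2}/d\}$. Centre at each net point $y$ a regular simplex in $y+T_yM$ with inradius $\eta$ and circumradius $d\eta$. By (6), these simplices lie within $\epsilon$ of $M$. By (1), every point of $M$ lies within $\epsilon$ of one of them. ∎

## Appendix C: Minimax lower bounds

Throughout this appendix the assumptions of Theorem 2 hold. Put $k=\lfloor L\rfloor$ for curves and $k=\lfloor c_dK\rfloor$ for manifolds, with $c_d\le1$ sufficiently small. Thus $1\le k\le n$.

### C.1 Two geometric lemmas

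The first lemma says that no member of $\mathcal M$ extends far in many orthogonal directions. For a unit vector $u$, let $\omega_M(u)=\sup_{y\in M}|\langle u,y\rangle|$. If $\langle x,u\rangle=s\ge0$, then $\operatorname{dist}(x,M)\ge s-\omega_M(u)$, and so
$$\operatorname{dist}(x,M)^2\ge s^2-2s\,\omega_M(u).\tag{7}$$

**Lemma 2.** *For $M\in\mathcal M$ and orthonormal $u_1,\dots,u_D$,*
$$\frac1D\sum_{i=1}^D\omega_M(u_i)\le G(D):=\inf_J\Big\{2^{-J}+4A_J\sqrt{(d+1)/D}\Big\}.$$
*In particular, $G(D)\to0$ as $D\to\infty$. For manifolds with $d>4$, $G(n)\le C_dr_n$.*

*Proof.* Lemma 1 gives $\omega_M(u_i)\le2^{-J}+|W^*u_i|$, and $\sum_i|W^*u_i|^2\le\|W\|_{\rm HS}^2$. Apply Cauchy–Schwarz. For the last claim, use (2) with $2^{-J}$ within a factor of two of $\tau(K/n)^{2/d}$. ∎

**Lemma 3.**

*(a) Any set of at most $k+1$ points in $\frac12\mathbb B$, at pairwise distances at least $1/2$, is contained in a member of $\mathcal M$.*

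*(b) Let $0<h\le c\tau$. There are a finite-dimensional subspace $H_0$ and at least $c_dK(\tau/h)^{d/2}$ distinct sites $z_j\in H_0$, with $|z_j|\le0.3$, having the following property. For any vectors $u_j\perp H_0$ with $|u_j|\le1$, some $M\in\mathcal G(d,V,\tau)$ contains all the points $z_j+hu_j$.*

*Proof.* (a) For curves, join the points by segments. For manifolds, pass a $d$-sphere of radius $\tau$ through each point. Distinct spheres are at least $2\tau$ apart, so (1) holds. The total volume is at most $V$ by the choice of $k$.

(b) Let $M_0$ be a union of $k$ $d$-spheres of radius $4\tau$, centred at pairwise orthogonal vectors of norm $1/4$. It has reach at least $4\tau$, and we may assume its volume is at most $2^{-d}V$. Let $H_0$ be its span. Put $\rho=C\sqrt{\tau h}$, which is at most $\tau$ if $c$ is small, and let the sites be a maximal $\rho$-separated subset of $M_0$. There are at least $c_dk(\tau/\rho)^d$ of them.

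Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ that vanishes on $[1/5,\infty)$. On $H_0$ define
$$\Phi(y)=h\sum_j\varphi\big(|y-z_j|^2/\rho^2\big)u_j.$$
The summands have disjoint supports. If the constant in $\rho$ is large enough, then $\|D\Phi\|\le1$ and $\|D^2\Phi\|\le1/(2\tau)$. The graph $M=\{y+\Phi(y):y\in M_0\}$ contains the required points, lies in $\mathbb B$ and has volume at most $V$.

For $y,y'\in M_0$, write $y'-y=v+\nu$ with $v\in T_yM_0$ and $|\nu|\le|y'-y|^2/(8\tau)$. The corresponding chord of $M$ differs from the tangent vector $v+D\Phi(y)v$ by at most
$$2|\nu|+\frac{|y'-y|^2}{4\tau}\le\frac{|y'-y|^2}{2\tau}.$$
That chord has length at least $|y'-y|$, so (1) holds. ∎

### C.2 Proof of the lower bound in Theorem 2

We use three constructions, and abbreviate $\mathfrak M_n=\mathfrak M_n(\mathcal M,\sigma)$.

**Unseen points.** Take $k$ mutually orthogonal sets of $D$ orthonormal vectors, and draw $u_j$ uniformly from the $j$-th set. Let $P$ give mass $1/(2n)$ to each $u_j/2$, and the remaining mass to $0$. By Lemma 3(a), $R^*=0$.

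Each $u_j$ is unseen with probability at least $1/2$, and is then still uniform given the sample. By (7) and Lemma 2, its conditional expected loss is at least $1/4-G(D)$, which exceeds $1/8$ for large $D$. Therefore
$$\mathfrak M_n\ge\frac k{32n}.\tag{8}$$

**Unseen bumps.** Consider manifolds with $d>4$, and suppose that $h_n:=\tau(K/n)^{2/d}\ge\sqrt{K/n}$. Let $T$ be a large integer depending only on $d$. Lemma 3(b) supplies $Tn$ sites for the height $h=c_dT^{-2/d}h_n$. Draw one direction $u_j\perp H_0$ for each site, as in the first construction.

Put $s=\sigma/2$, and let $P$ be uniform on the points $z_j+(h+s)u_j$, which lie in $\mathbb B$. By Lemma 3(b), $R^*\le s^2$.

At most $n$ of the directions are seen, and by Lemma 2 they contribute at most $nG(n)$ to $\sum_j\omega_{\hat M}(u_j)$. Each unseen direction contributes at most $G(D)$ in expectation. By (7),
$$\mathbb E\big[R(\hat M)-R^*\big]\ge(h+s)^2-s^2-2(h+s)\big(G(n)/T+G(D)\big).$$
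Since $G(n)\le C_dh_n$ and $2/d<1$, we can choose $T$ and then $D$ so that $G(n)/T+G(D)\le h/4$. The right side is then at least $(h+s)h/2$, so
$$\mathfrak M_n\ge c_d(\sigma h_n+h_n^2).\tag{9}$$

**Hidden caps.** Suppose that $\sigma^2\ge k/n$. We show that
$$\mathfrak M_n\ge c_d\,\sigma\sqrt{k/n}.\tag{10}$$

Let $H_1,\dots,H_k$ be orthogonal subspaces of dimension $2d+2$. Let $\mu_a$ be uniform on the sphere $\mathbb S_a$ of radius $1/2$ in $H_a$, and put $\mu=k^{-1}\sum_a\mu_a$. For $M\in\mathcal M$, write $g=\operatorname{dist}(\cdot,M)^2$ and $g_a^-=\min_{\mathbb S_a}g$. On the spheres, $g$ is $3$-Lipschitz and bounded by $3$.

By Lemma 3(a), some $M^\circ\in\mathcal M$ contains $0$ and one point of each sphere. Its loss is at most $1/4$ on the spheres, and its $\mu$-average is at most $1/4-3b$ for a constant $b=b(d)>0$.

*Claim.* There is $c_1=c_1(d)\in(0,1)$ such that every $M\in\mathcal M$ with $\int g\,d\mu\le1/4-2b$ satisfies
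$$\int g\,d\mu-\frac1k\sum_ag_a^-\ge c_1.\tag{11}$$

To prove this, take a small $\eta\le b/4$ and suppose that (11) fails with $c_1=b\eta$. Markov's inequality gives $\mu(g\le1/4-b)\ge4b$. A second application shows that the set
$$E=\bigcup_a\big\{x\in\mathbb S_a:\ g(x)\le1/4-b,\ \ g(x)\le g_a^-+\eta\big\}$$
has $\mu(E)\ge3b$.

By Examples 1 and 2, $M$ contains an $\eta$-net of at most $C_dk\eta^{-d}$ points. Given $x\in E\cap\mathbb S_a$, choose a net point $y$ with $|x-y|^2\le g(x)+2\eta$. Let $y_a$ be its projection onto $H_a$. Since $|x-y|^2\ge1/4-|y_a|$, we have $|y_a|\ge b/2$. With $x^*=y_a/(2|y_a|)\in\mathbb S_a$,
$$2|y_a|\,|x-x^*|^2=|x-y|^2-|x^*-y|^2\le g(x)+2\eta-g_a^-\le3\eta.$$
So $x$ lies in a cap of radius $\sqrt{3\eta/b}$ determined by $y$ and $a$. Each $y$ has $|y_a|\ge b/2$ for at most $4/b^2$ indices $a$, and the spheres have dimension $2d+1$. Hence
$$\mu(E)\le C_d\,\eta^{-d}\eta^{d+1/2}=C_d\sqrt\eta.$$
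For small $\eta$ this is a contradiction, which proves the claim.

Now draw independent centres $x_a\sim\mu_a$, and let $\nu_a$ be uniform on the cap of radius $c_1/6$ about $x_a$. For $0<\gamma\le b/5$, set
$$P=(1-\sigma^2)\delta_0+\frac{\sigma^2}k\sum_a\big((1-\gamma)\mu_a+\gamma\nu_a\big).$$
Then $R^*\le R(M^\circ)\le\sigma^2$. Put $Y(M)=k^{-1}\sum_a\int g\,d(\nu_a-\mu_a)$. We show that every $M\in\mathcal M$ satisfies
$$R(M)-R^*\ge\sigma^2\gamma\big(Y(M)+c_1/2\big).\tag{12}$$

If $\int g\,d\mu>1/4-2b$, then $R(M)-R(M^\circ)\ge\sigma^2\big((1-\gamma)b-\gamma/4\big)$. This implies (12), because $Y(M)\le3$ and $\gamma\le b/5$.

Otherwise (11) holds. Rotate each $H_a$ so that a minimiser of $g$ on $\mathbb S_a$ moves to $x_a$. The image of $M$ still belongs to $\mathcal M$, and its losses under $\delta_0$ and each $\mu_a$ are unchanged. Its loss under $\nu_a$ is at most $g_a^-+c_1/2$. Comparing $M$ with this image gives (12).

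Let $P^{(a)}$ be $P$ with $\nu_a$ replaced by $\mu_a$. A sample from $P^{(a)}$ is independent of $x_a$, so under it the $a$-th summand of $Y(\hat M)$ has mean zero. Moreover, $\chi^2(P\,\|\,P^{(a)})\le C_d\sigma^2\gamma^2/k$. Pinsker's inequality therefore gives
$$\mathbb E\,Y(\hat M)\ge-C_d\,\sigma\gamma\sqrt{n/k}.$$
Take $\gamma=c_d\sqrt{k/(\sigma^2n)}$, with $c_d$ small enough that $\gamma\le b/5$ and the last bound is at least $-c_1/4$. Then (12) proves (10).

**Conclusion.** If $\sigma^2<k/n$, then (10) follows from (8). Thus (8) and (10) prove the theorem for curves, and for manifolds with $h_n\le\sqrt{K/n}$. The latter condition always holds when $d\le4$. The remaining case follows from (9). ∎

## Appendix D: Application to testing

*Proof of the upper bound in Theorem 3.* Accept $\mathsf H_0$ when $\inf_{\mathcal G(d,V,\tau)}\hat R\le1.44\epsilon$. On the event in Theorem 1, this test is correct whenever $\Delta\le0.2\sqrt\epsilon$. By Corollary 1 with $\delta=1/3$, that inequality holds for $n\ge C_dQ\log^{2\kappa}Q$. ∎

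The lower bound uses two random distributions that generate nearly the same pattern of repetitions. The first has few atoms, while the second has a large diffuse part.

Let $N$ be a large integer and put $\ell=\lceil\log_2N\rceil$. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $\ell$ satisfies
$$|q(0)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\max_{[1,\ell^2]}|q|\le9\max_{[1,\ell^2]}|q|.$$
By Hahn–Banach, there is a signed measure $\nu$ on $[1,\ell^2]$, of total variation at most $9$, with $\int q\,d\nu=q(0)$ for all such $q$. The measures $\nu^+$ and $\delta_0+\nu^-$ then have equal mass, at most $5$. Normalise them to obtain probability measures $\pi_0$ and $\pi_1$. Their first $\ell$ moments agree, $\pi_0(\{0\})=0$, and $\pi_1(\{0\})\ge1/5$.

Given a distribution $\zeta$ on $\mathbb B$ and $i\in\{0,1\}$, let $\{(w,x)\}$ be a Poisson process on $[1,\ell^2]\times\mathbb B$ with intensity $Nw^{-1}\pi_i(dw)\zeta(dx)$. We call its points *atoms*. For $p\in(0,1]$ define
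$$\Xi_i=\sum_{(w,x)}w\,\delta_x+N\pi_i(\{0\})\,\zeta,\qquad P_i=(1-p)\delta_0+p\,\frac{\Xi_i}{\Xi_i(\mathbb B)},$$
with $P_i=\delta_0$ if $\Xi_i=0$.

**Lemma 4.** *Suppose that $N$ exceeds a numerical constant. With probability at least $0.99$, there are at most $2N$ atoms and $\Xi_i(\mathbb B)\in[N/2,2N]$. If $n\le cN/(p\log N)$, the unconditional laws of $n$ observations from $P_0$ and from $P_1$ are within $0.1$ in total variation.*

*Proof.* The number of atoms is Poisson with mean at most $N$. The total mass has mean $N$ and variance at most $N\ell^2$. Chebyshev's inequality gives the first claim.

Put $t=1/(4e\ell)$, and draw a Poisson sample with intensity $t\Xi_i$. Group together the points produced by the same atom, and treat the points from the second term of $\Xi_i$ as singletons. The groups have independent locations with law $\zeta$. The numbers of groups of size $j\ge1$ are independent Poisson variables with means
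$$m_{i,j}=Nt\int e^{-tw}\frac{(tw)^{j-1}}{j!}\,\pi_i(dw).$$
Expand the exponential and cancel the moments of order at most $\ell$. The total variation distance between the two Poisson samples is at most
$$\sum_j|m_{0,j}-m_{1,j}|\le2Nt\sum_{r>\ell}\frac{(2t\ell^2)^r}{r!}\le2Nt\,2^{-\ell}\le2t.$$

With probability at least $0.98$, the Poisson sample has at least $tN/4$ points. In random order, and given $\Xi_i$ and their number, they are independent draws from $\Xi_i/\Xi_i(\mathbb B)$. Simulating $n$ observations from $P_i$ requires at most $100pn$ such draws, with probability at least $0.99$. So if $100pn\le tN/4$, the two laws are within $2t+0.06\le0.1$. ∎

*Proof of the lower bound in Theorem 3.* Suppose that each $P_i$ satisfies $\mathsf H_i$ with probability at least $0.98$. The acceptance probabilities of a valid test under $P_0$ and $P_1$ then differ by more than $0.1$. Lemma 4 therefore gives
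$$n^*\ge\frac{cN}{p\log N}.\tag{13}$$
We apply this twice. Let $u$ be uniform on $D$ orthonormal vectors, with $D$ large. Let $G$ be the function of Lemma 2 for the larger class $\mathcal G(d,\lambda V,\tau/\lambda)$. On the event in Lemma 4 we have $P_1\ge p\zeta/10$.

*The first term of $Q$.* Let $\zeta$ be the law of $u/2$. Take $N=\lfloor k/2\rfloor$, with $k$ as in Appendix C, and $p=80\lambda\epsilon\le1$.

On the event in Lemma 4, $P_0$ is supported on a member of $\mathcal G(d,V,\tau)$, by Lemma 3(a). By (7), every member of the larger class has $P_1$-risk at least $(p/10)(1/4-G(D))\ge\lambda\epsilon$. Hence (13) gives
$$n^*\ge c_{d,\lambda}\frac{K}{\epsilon\log K}.$$

*The second term of $Q$.* We may assume that this term is the larger one, so that $\epsilon/\tau^2\le\epsilon^{4/d}$. For small $\epsilon_0$, Lemma 3(b) then applies with $h=\sqrt{20\lambda\epsilon}$. It gives $N'\ge c_{d,\lambda}K(\tau^2/\epsilon)^{d/4}$ sites.

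Take $u\perp H_0$, and let $\zeta$ be the law of $z_j+hu$, where $j$ is uniform and independent of $u$. Put $p=1$ and $N=\lfloor N'/(4000\lambda)\rfloor$, which is large when $\epsilon_0$ is small.

For $P_0$, use Lemma 3(b) to pass a manifold through every atom that is alone at its site, and through $z_j$ at every other site. The remaining atoms are within $h$ of this manifold. A given atom shares its site with probability at most $N/N'$, so these atoms have expected total weight at most $N^2/N'$. By Markov's inequality and Lemma 4, with probability at least $0.98$ the risk is at most $200h^2N/N'\le\epsilon$.

For $P_1$, on the event in Lemma 4, inequality (7) shows that every member of the larger class has risk at least
$$\frac{h^2-2hG(D)}{10}\ge\frac{h^2}{20}=\lambda\epsilon.$$
Hence (13) gives $n^*\ge c_{d,\lambda}N'/\log N'$. Together the two bounds yield $n^*\ge c_{d,\lambda}Q/\log Q$. ∎
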